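# The (1+1)-CMA-ES with Slow Adaptation on Bent Parabolic Ridges: A Cube Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long an evolution strategy with covariance matrix adaptation takes to follow a bent ridge of steepness $K$ in any fixed dimension. The strategy is the (1+1)-CMA-ES without a search path. It starts near the crest with a small mutation strength, and its two adaptation rates are assumed to be polylogarithmically small in $K$. For covariance learning rate $c$, an arc of nonzero slope and curvature is traversed, with high probability, in a time of exact order $\mathcal L\,(K/c^2)^{1/3}$, where $\mathcal L$ is an affine invariant of the ridge. The law persists under uniform Gaussian noise up to a small multiple of $(c^2/K)^{1/3}$. On a straight ridge the time is $O(c^{-1}\log K)$. On the noise-free Rosenbrock function, $O(K^{1/3}\log^4K)$ evaluations thus lead from the origin to any fixed positive target value. Every elitist strategy with centred Gaussian mutations needs order $K^{1/3}$ evaluations for that task, and order $K$ if its mutations are isotropic and the dimension is at least three.

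**Keywords:** Evolution strategies, covariance matrix adaptation, ridge functions, Rosenbrock function, noise, running time

## 1. Introduction

Evolution strategies optimise functions $f:\mathbb R^N\to\mathbb R$ by comparing normally distributed mutations of a search point. The CMA-ES [12] and its relatives adapt the full covariance matrix of those mutations. Theoretical work on such strategies relies on model landscapes. Convex quadratic functions represent the final approach to an optimum. Ridges represent the phase before it, in which a strategy must travel a long way while staying close to a crest.

Ridges are a known obstacle for search heuristics [18], and they need not be straight. The standard example is the valley of Rosenbrock's function

$$\sum_{i=1}^{N-1}\Big((1-x_i)^2+K(x_{i+1}-x_i^2)^2\Big).\tag{1}$$

On a convex quadratic function, a single covariance matrix removes all ill-conditioning. On a bent ridge there is no such matrix. The better the matrix fits, the faster the strategy moves, and the sooner the matrix is out of date. Auger et al. [4] measure the resulting cost for the CMA-ES with $K$ between $1$ and $10^8$. For the Levenberg–Marquardt method in a similar valley, Brooks [5] measures a power law that corresponds to $K^{0.33}$.

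Analyses of ridges have concentrated on straight axes and isotropic mutations [3, 17]. Arnold and Beyer [2] compute the steady state of cumulative step length adaptation on the noisy parabolic ridge for $N\to\infty$ and obtain a progress rate inversely proportional to the steepness. They close by suggesting that covariance matrix adaptation should do better, and by asking how noise affects it. Rigorous results on covariance matrix adaptation have since been obtained in other settings. Gissler [8] proves linear convergence of the CMA-ES on ellipsoidal functions. Glasmachers and Krause [10] and Kimura and Akimoto [16] treat related algorithms on convex quadratic functions. Akimoto et al. [1] cover a wider class of functions, but assume that the condition number of the covariance matrix stays bounded. Recent work on general smooth functions [9, 19] concerns isotropic mutations. None of these results shows that covariance matrix adaptation speeds up the passage along a bent ridge.

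This paper proves that it does, and finds the order of the running time. The strategy is the (1+1)-CMA-ES without a search path, in a fixed dimension, started near the crest with a small mutation strength. The step length must adapt at a rate polylogarithmically small in $K$, and the covariance learning rate $c$ must be smaller still. Under these conditions, an arc of nonzero slope and curvature takes a time of order $(K/c^2)^{1/3}$, with or without weak noise. A straight ridge takes $O(c^{-1}\log K)$ steps, even with noise of unit strength. Without noise, and under a global condition that (1) satisfies, no choice of covariance matrices lets an elitist strategy improve on the exponent $1/3$. Isotropic mutations are limited to the exponent $1$ if $N\ge3$.

Section 2 describes the strategy and the ridge model and computes some expected values. Section 3 proves the lower bounds for arbitrary covariance matrices. Section 4 analyses covariance matrix adaptation. Section 5 summarises the results and lists what remains open.

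## 2. Preliminaries

This section introduces the strategy and the objective functions, and then proves two lemmas on the effect of selection. Throughout, $N\ge2$ is fixed, $\|\cdot\|$ is the Frobenius norm, $e_1$ is the first unit vector, and $\phi$ and $\Phi$ are the standard normal density and distribution function. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They depend only on $N$ and on the target success rate $p$ introduced next.

### 2.1. The (1+1)-CMA-ES

The strategy maximises $f$. Its state consists of a search point $x$, a mutation strength $\sigma$, and a positive definite matrix $\mathbf C$. Its parameters are a target success rate $p\in(0,1/2)$, an integer damping constant $D\ge1$, and a learning rate $c\in(0,1)$. An iteration has four steps:

1. Generate $y=x+Az$, where $AA^{\mathrm T}=\sigma^2\mathbf C$ and $z$ is standard normal.
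2. Evaluate $x$ and $y$ afresh, with independent Gaussian errors of standard deviation $\sigma_\epsilon\ge0$. Thus, with $\zeta$ standard normal, set $I=1$ if $f(y)-f(x)+\sqrt2\sigma_\epsilon\zeta\ge0$, and $I=0$ otherwise.
3. If $I=1$, set $\mathbf C\leftarrow(1-c)\mathbf C+c\,(y-x)(y-x)^{\mathrm T}/\sigma^2$ and then $x\leftarrow y$.
4. Set $\sigma\leftarrow\sigma\exp((I-p)/D)$.

This is the strategy of Igel, Suttorp, and Hansen [13] without the search path, the smoothing of the success rate, and the threshold that suspends the update. Step 4 is the success rule in the form used in [15]. No bound is imposed on $\mathbf C$. The choice of the factor $A$ does not affect the distribution of the run, so it may be updated as

$$A\leftarrow e^{(I-p)/D}AR,\qquad R=\big(\mathrm{Id}+cI(zz^{\mathrm T}-\mathrm{Id})\big)^{1/2}.\tag{2}$$

### 2.2. Straight and Bent Parabolic Ridges

Let $F=(h,r):\mathbb R^N\to\mathbb R\times\mathbb R^{N-1}$ be smooth, let $K\ge1$, and let

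$$f(x)=h(x)-K|r(x)|^2.\tag{3}$$

A *crest* is a curve $\Gamma:[u_0,u_1]\to\mathbb R^N$ with $u_0<u_1$ and $F(\Gamma(u))=(u,0)$, along which the Jacobian $F'$ is invertible. Then $F$ is a diffeomorphism on a neighbourhood of $\Gamma$, and there $f$ is the parabolic ridge in curvilinear coordinates. The quantity of interest is the traversal time

$$T=\min\{t:f(x_t)\ge u_1\}.$$

Near the crest define $\tau(x)=F'(x)^{-1}e_1$ and $\kappa(x)=r''(x)[\tau(x),\tau(x)]$. On the crest, $\tau=\Gamma'$ and $\kappa=-r'\Gamma''$, so $\kappa$ vanishes exactly where the curvature of $\Gamma$ does. The ridge is called *straight* if $F$ is affine, as in [2]. It is called *bent* if $\kappa\ne0$ everywhere on $\Gamma$. The number

$$\mathcal L=\int_{u_0}^{u_1}|\kappa(\Gamma(u))|^{2/3}\,\mathrm du\tag{4}$$

is unchanged by affine transformations of the search space.

For nearby points $x$ and $x'$ close to the crest, Taylor's theorem gives $F'(x)\tau(x')=e_1-F''(x)[x'-x,\tau(x)]+O(|x'-x|^2)$. Inserting $x'-x=F'(x)^{-1}(F(x')-F(x))+O(|x'-x|^2)$ yields

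$$F'(x)\tau(x')=\begin{pmatrix}1+O(|x'-x|)\\ -\kappa(x)\big(h(x')-h(x)\big)+O\big(|r(x')-r(x)|+|x'-x|^2\big)\end{pmatrix}.\tag{5}$$

The negative of (1) has the form (3), with $h=-\sum_{i<N}(1-x_i)^2$ and $r_i=x_{i+1}-x_i^2$. The matrix $r'$ has full rank, and $r$ vanishes on the curve $(t,t^2,t^4,\dots)$. Along that curve $h$ has positive derivative for $0\le t<1$, and the first component of $\kappa$ is nonzero. Hence every arc $0\le t\le\bar t$ with $0<\bar t<1$ is the crest of a bent ridge.

### 2.3. Some Results on Expected Values under Selection

Let $n\in\mathbb R^N$ be a unit vector, and let $B$ be an $(N-1)\times N$ matrix with $Bn=0$ and $\|B\|=1$. For $s\in\mathbb R^{N-1}$, $\rho\in[0,1]$, and $\vartheta>0$ define

$$\eta=\rho\,n\cdot z+\sqrt{1-\rho^2}\,\zeta,\qquad q=|s+Bz|^2-|s|^2,\qquad S=\{q\le\vartheta\eta\}.\tag{6}$$

Section 4.1 shows that $S$ is the event of success on a straight ridge. Write $\omega=q/\vartheta$ and $\xi=z-(n\cdot z)n$. The variable $\omega$ depends only on $\xi$, and $\eta$ is standard normal and independent of $\xi$.

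LEMMA 1. *The variable $\vartheta\eta-q$ lies in any given interval of length $\varepsilon$ with probability at most $C\sqrt\varepsilon$. Moreover, $\mathrm P(S)\ge1/2-1/\vartheta$ and $\mathrm E[(n\cdot z)1_S]=\rho\,\mathrm E\phi(\omega)$.*

*Proof.* Along the leading right singular vector of $B$, the function $q$ is quadratic with leading coefficient at least $1/N$. Conditioning on $\eta$ and on the other components of $\xi$ gives the first claim. The variable $\vartheta\eta-2s\cdot Bz$ is symmetric, and given $\xi$ it lies in $[0,|Bz|^2]$ with probability at most $|Bz|^2/\vartheta$. This gives the second claim. The third follows from $\int_\omega^\infty\eta\,\phi(\eta)\,\mathrm d\eta=\phi(\omega)$. ∎

LEMMA 2. *Let $|\log\vartheta|\le C$. Then the following hold.*

*(a) $\mathrm E\phi(\omega)\ge\gamma/(1+|s|)$.*

*(b) If $B$ has full rank and $V(s)=s^{\mathrm T}(BB^{\mathrm T})^{-1}s$, then $\mathrm E[(V(s+Bz)-V(s))1_S]\le C-\gamma|s|$.*

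*(c) If $W$ is positive semidefinite with trace one, then*

$$\mathrm E\Big[\Big(z^{\mathrm T}Wz-\frac{|z|^2}N\Big)1_S\Big]\ge k\,\mathrm E[q1_S]+\frac\Lambda N-C(1+|s|)\sqrt{\operatorname{tr}BWB^{\mathrm T}},$$

*where*

$$k=\frac{2\phi(0)}\vartheta\Big(\rho^2n^{\mathrm T}Wn+\frac{1-\rho^2}N\Big),\qquad\Lambda=\frac{\mathrm E[|Bz|^2\phi(\omega)]}\vartheta.$$

*On bounded sets of $s$, the quantity $\Lambda$ is bounded away from zero uniformly in $B$ and $\vartheta$.*

*Proof.* (a) The event $\{|\xi|\le1,\ |s\cdot B\xi|\le1\}$ has probability at least $\gamma/(1+|s|)$, and on it $|q|\le3$.

(b) For $g\perp n$, the derivative of $\omega$ along $g$ is $\partial_g\omega=2(s+Bz)\cdot Bg/\vartheta$. Take $g=B^{\mathrm T}(BB^{\mathrm T})^{-1}s$. Then $V(s+Bz)-V(s)=2g\cdot\xi+|\xi|^2$, and Gaussian integration by parts gives

$$\mathrm E[(g\cdot\xi)\Phi(-\omega)]=-\frac2\vartheta\mathrm E[(s+Bz)\cdot s\,\phi(\omega)]\le-\frac1\vartheta\mathrm E[(|s|^2-|Bz|^2)\phi(\omega)].$$

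Now use (a).

(c) Let $H=\mathrm E[(zz^{\mathrm T}-\mathrm{Id})1_S]$ and $\chi=\mathrm E[\omega\phi(\omega)]$. The left hand side of the claim is $\operatorname{tr}WH-\operatorname{tr}H/N$. Integrating over $\eta$ shows that $n^{\mathrm T}Hn=\rho^2\chi$. Since $\xi\cdot\nabla q=q+|Bz|^2$, integration by parts gives

$$\mathrm E[(|\xi|^2-N+1)\Phi(-\omega)]=-\chi-\Lambda,\qquad\text{so}\qquad\operatorname{tr}H=-(1-\rho^2)\chi-\Lambda.$$

For $g\perp n$ it also gives $Hg=-\mathrm E[(\xi+\rho\omega n)\phi(\omega)\partial_g\omega]$, and hence $|Hg|\le C(1+|s|)|Bg|$. Every unit vector $g$ therefore satisfies

$$g^{\mathrm T}Hg\ge(g\cdot n)^2\rho^2\chi-C(1+|s|)|Bg|.$$

Average this over the eigenvectors of $W$, weighted by the eigenvalues, and apply the Cauchy–Schwarz inequality. The coefficient of $\chi$ in the resulting bound on $\operatorname{tr}WH-\operatorname{tr}H/N$ is nonnegative. The normal hazard rate $\phi(\omega)/\Phi(-\omega)$ is increasing, so $\omega\phi(\omega)\ge2\phi(0)\,\omega\Phi(-\omega)$ for all real $\omega$. Thus $\chi\ge2\phi(0)\mathrm E[q1_S]/\vartheta$, and the inequality follows. Finally, $\Lambda$ is continuous and positive for every $B$ with $\|B\|=1$, whatever its rank, so compactness gives the last claim. ∎

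Part (c) is the reason why the covariance matrix learns the ridge. The term $q1_S$ is the increment of $|s|^2$, so it averages to zero along a run. What remains favours every direction that $B$ nearly annihilates, even when $\rho$ is so small that the slope of the ridge is hidden by noise.

## 3. Elitist Strategies with Arbitrary Covariance Matrices

This section bounds what any form of covariance matrix adaptation can achieve without noise. An *elitist strategy* draws $\lambda$ offspring per iteration from normal distributions centred at $x_t$. It then keeps $x_t$ or replaces it by an offspring that is no worse. The covariance matrices may depend in any way on the past and on $f$ itself. Search paths and all step length rules are thus included. Jarre [14] uses a related obstruction, the shortness of straight descent steps in a curved valley, for a different function.

Let $\Omega=\{h\ge u_0,\ |r|\le1\}$ and $Z=\Omega\cap\{r=0\}$. The following condition rules out shortcuts.

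**(G)** The function $h$ is bounded above, $\Omega$ is compact, and $r'$ has full rank on $Z$. If $x\in Z$ and $\theta$ is a unit vector with $r'(x)\theta=0$, then $r''(x)[\theta,\theta]\ne0$, and $x+t\theta\notin Z$ for $t\ne0$.

Rosenbrock's function satisfies (G), because the tangents of $Z$ project onto tangents of the parabola $x_2=x_1^2$.

THEOREM 1. *Assume (G), $\sigma_\epsilon=0$, and $x_0=\Gamma(u_0)$. There is a constant $C_F$, depending only on $F$ and $\Gamma$, such that every elitist strategy satisfies*

$$\mathrm P(T\le t)\le C_F\,\lambda t\,K^{-1/3}\qquad\text{for all }t\ge1.$$

*If the mutations are isotropic and $N\ge3$, then $\mathrm P(T\le t)\le C_F\,\lambda t/K$.*

*Proof.* It may be assumed that $K$ is large. All points with $f\ge u_0$ then lie in $\Omega$ and satisfy $|r|^2=O(1/K)$.

Let $d_0>0$ be the distance from $x_0$ to $\{h\ge u_1\}$, and let $L=2(\sup h-u_0)/d_0$. Call an offspring $y$ of $x$ *shallow* if $0\le f(y)-f(x)\le L|y-x|$. The accepted steps that are not shallow have total length at most $d_0/2$. The shallow ones must therefore have total length at least $d_0/2$ by time $T$. By Markov's inequality it suffices to show that $\mathrm E[|y-x|;\,y\text{ shallow}]$ is $O(K^{-1/3})$ in general and $O(1/K)$ in the isotropic case.

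Write $y=x+t\theta$ with $|\theta|=1$ and $t\ge0$. Since $h$ is Lipschitz on $\Omega$, a shallow offspring satisfies

$$g(x,\theta,t):=\frac{|r(x+t\theta)|^2-|r(x)|^2}t=O(1/K).$$

The function $g$ extends smoothly to $t=0$. Consider the compact set of triples for which both $x$ and $x+t\theta$ lie in $Z$. By (G), at each of them one of the first three $t$-derivatives of $g$ is nonzero:

- If $t>0$, then $\partial_t^2g=2|r'(x+t\theta)\theta|^2/t\ne0$.
- If $t=0$, then $\partial_tg=|r'(x)\theta|^2$. If this vanishes, then $\partial_t^3g=\frac32|r''(x)[\theta,\theta]|^2\ne0$.

Cover the compact set by finitely many open product neighbourhoods, on each of which one such derivative is bounded away from zero. For large $K$ they contain all shallow triples. The sublevel set estimate [7] states that if $|g^{(j)}|\ge1$ on an interval, then the set where $|g|\le\varepsilon$ has measure at most $C_j\varepsilon^{1/j}$. Hence, for given $x$ and $\theta$, the shallow values of $t$ have measure $O(K^{-1/3})$.

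Now write $y-x=Az$ and condition on $z/|z|$. Then $\theta$ is fixed, and $t$ is a multiple of a $\chi$-distributed variable. The density of $t$, multiplied by $t$, is at most $C$ whatever that multiple is. This proves the first bound.

For the second, cover $Z$ by finitely many charts whose coordinates are $r$ and one linear function. Consider the shallow points within distance $t$ of $x$. In each chart, every coordinate of these points ranges over an interval of length $O(t)$, and $|r|^2$ ranges over an interval of length $O(t/K)$. With the other $N-2$ coordinates fixed, $(r_1,r_2)$ thus lies in an annulus of area $O(t/K)$. The points therefore have volume $O(t^{N-1}/K)$. Summing over the shells $2^{j-1}\sigma<|y-x|\le2^j\sigma$ gives the bound

$$O(1/K)\sum_{j\in\mathbb Z}2^{jN}\exp(-4^j/8)=O(1/K).\qquad∎$$

## 4. Covariance Matrix Adaptation

The covariance matrices in Section 3 could be chosen with full knowledge of the ridge. This section shows that the strategy of Section 2.1 comes within a polylogarithmic factor of the resulting bound by itself. Write $\ell=\log K$. For a small number $\delta>0$, the assumptions on the parameters and on the initial state are

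$$\ell^3\le\delta D,\qquad cD\ell\le\delta,\qquad\mathbf C_0=\mathrm{Id},\qquad|x_0-\Gamma(u_0)|\le\sigma_0,\qquad\frac{\sqrt{1+K\sigma_\epsilon}}K\le\sigma_0\le\delta c.\tag{7}$$

They imply that $c\le\delta^2\ell^{-4}$ and $K\ge cK\ge1/\delta$.

THEOREM 2. *There are constants $a_1,a_2>0$, depending only on $N$ and $p$, with the following property. For every bent or straight ridge $(F,\Gamma)$ there is a $\delta>0$ such that, under (7), the strategy of Section 2.1 satisfies the following with probability at least $1-1/K$.*

*(a) If the ridge is bent and $\sigma_\epsilon\le\delta(c^2/K)^{1/3}$, then*

$$a_1\,\mathcal L\Big(\frac K{c^2}\Big)^{1/3}\le T\le a_2\,\mathcal L\Big(\frac K{c^2}\Big)^{1/3}.$$

*(b) If the ridge is straight and $\sigma_\epsilon\le1$, then $T\le a_2c^{-1}\log K$.*

For $D=\lceil\ell^4\rceil$, $c=\ell^{-6}$, and $\sigma_0=\ell^{-7}$, the inequalities on the parameters in (7) hold for all large $K$. Theorems 1 and 2 then give the following.

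COROLLARY 1. *Consider the noise-free minimisation of (1), started at the origin, down to a fixed target value in $(0,N-1)$. With the parameters just given, the (1+1)-CMA-ES takes $\Theta(K^{1/3}\log^4K)$ evaluations with probability at least $1-1/K$ for large $K$. Every elitist strategy takes $\Omega(K^{1/3})$ evaluations in expectation. If $N\ge3$, every isotropic one takes $\Omega(K)$.*

The rest of this section proves Theorem 2. Selection is shown to stretch the mutation distribution along the crest, which increases the speed. On a bent ridge the stretching is limited, because an overly long distribution quickly passes the place where it fits and is then shortened again.

### 4.1. Decomposition of Mutations

The decomposition into axial and lateral components used in [2] has to be adapted to the covariance matrix. Let $J=F'(x)A$. Denote its first row by $a^{\mathrm T}$ and the matrix of its other rows by $wB$, where $w>0$ and $\|B\|=1$. Set

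$$b=1/|J^{-1}e_1|,\qquad n=bJ^{-1}e_1.$$

Thus $w$ is the lateral mutation strength and $b$ the axial one. Since $Bn=0$ and $a\cdot n=b$, there is a vector $\beta$ with $a=bn+wB^{\mathrm T}\beta$. Define

$$s=\frac1w\Big(r(x)-\frac\beta{2K}\Big),\qquad\nu=\sqrt{b^2+2\sigma_\epsilon^2},\qquad\rho=\frac b\nu,\qquad\vartheta=\frac\nu{Kw^2},\qquad v=\frac{b^2}{Kw^2}.$$

If $F$ is replaced by its linearisation at $x$, the fitness advantage of $x+Az$ becomes

$$a\cdot z-K\big(|r+wBz|^2-|r|^2\big)=b\,n\cdot z-Kw^2q,\tag{8}$$

and the offspring is accepted exactly on the event $S$ in (6). The quantity $v$ will turn out to give the order of the progress rate.

The shape of the distribution is described by

$$m=w\|J^{-1}\|,\qquad W=\frac{J^{-1}J^{-\mathrm T}}{\|J^{-1}\|^2},\qquad\alpha=\log b^2-G,\qquad U=\log\|J^{-1}\|^2+G,$$

where $G=\frac1{N-1}\log\det(w^2BB^{\mathrm T})$. The *elongation* $\alpha$ compares the axial and lateral mutation strengths. The *mismatch* $U$ is large if the distribution points away from the crest or is laterally distorted.

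As $wBJ^{-1}=(0\ \ \mathrm{Id})$, the singular values of $B$ lie in $[1/m,1]$. The largest is at least $N^{-1/2}$. Hence

$$1\le e^U\le m^2\le Ne^{(N-1)U},\qquad e^{\alpha+U}=b^2\|J^{-1}\|^2=m^2Kv\ge1,\qquad\operatorname{tr}BWB^{\mathrm T}=\frac{N-1}{m^2}.\tag{9}$$

Evaluating $a\cdot z$ at $z=J^{-1}(0,\beta)$ gives $0=b\,n\cdot z+|\beta|^2$, and so $|\beta|\le b\|J^{-1}\|$. Together with (9), this yields

$$w\le mb,\qquad|a|\le2mb,\qquad|\beta|/(Kw)\le m\vartheta.\tag{10}$$

Finally, $(\det J)^2=b^2\det(w^2BB^{\mathrm T})$ implies

$$Q:=U+\frac\alpha N=\log\|J^{-1}\|^2+\frac2N\log|\det J|,\qquad\frac{N-1}N\alpha=\log b^2-\frac2N\log|\det J|.\tag{11}$$

The function $Q$ is a trace and determinant potential of the kind used for quasi-Newton methods [6]. It is useful here because the turning of the crest hardly affects it.

### 4.2. Single Steps and Time Averages

Let $M$ be a large constant that depends on $N$, $p$, and the ridge only; the requirements on it appear in Lemma 5 and Section 4.4. From here on, the constants in $O(\cdot)$ may depend on $M$ and on the ridge, and $o(\cdot)$ refers to $\delta\to0$, uniformly in everything else. The constants $C$ and $\gamma$ still depend only on $N$ and $p$.

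Call a state *admissible* if

$$\vartheta\le M,\qquad U\le M,\qquad|s|^2\le5\ell.$$

On a bent ridge, require in addition that

$$b\le\delta^{1/4}c,\qquad b^2\le Mcw,\qquad\operatorname{dist}(x,\Gamma)\le\varepsilon_0.$$

Here $\varepsilon_0$ is fixed so that, within distance $3\varepsilon_0$ of $\Gamma$, the map $F$ is a diffeomorphism and $\kappa\ne0$. By (9) and (10), an admissible state has $m=O(1)$, $\|A\|=O(b)$, and $|r(x)|=O(w\sqrt\ell)$.

Let $t^\dagger$ be the minimum of $T$, $\lceil K^2\rceil$, and the first time at which the state is not admissible. Call a sample *regular* if $|z|^2+\zeta^2\le20\ell$. This fails with probability $O(K^{-5})$.

LEMMA 3. *For a regular sample at an admissible state, the following hold, where the subscript $+$ denotes the next state.*

*(a) $f(x+Az)-f(x)=b\,n\cdot z-Kw^2(q+o(\ell^{-2}))$. Consequently, given the state, the event $I\ne1_S$ has probability $o(1/\ell)$.*

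*(b) The variables $B$, $n$, $W$, $U$, $\alpha$, and $\log v$ change by $O(c(1+|z|^2))$. Up to an error of that order, $\log b$ and $\log w$ change by $(I-p)/D$. Moreover, $s_+=s+IBz+O(\sqrt\ell/D)$.*

*(c) Up to errors $o(c)(1+|z|^2)$,*

$$Q_+-Q=-cI\Big(z^{\mathrm T}Wz-\frac{|z|^2}N\Big),\qquad\frac{N-1}N(\alpha_+-\alpha)\ge cI\Big((n\cdot z)^2-\frac{|z|^2}N\Big)-5|\kappa|we^{\alpha+U}|z|.$$

*Proof.* On a straight ridge all terms caused by the nonlinearity of $F$ vanish, so the estimates of those terms concern bent ridges only.

(a) Linearising $F$ causes an error $O(b^2\ell)$. In $r$ this error is $O(cw\ell)$, so it changes $K|r|^2$ by $O(Kw^2c\ell^{3/2})$. In $h$ it is $O(Kw^2c\ell)$, because $b\le MKw^2$. Now use (8) and $c\le\delta^2\ell^{-4}$. The probability bound follows from Lemma 1.

(b) Let $\mathrm{Id}+E=F'(x_+)F'(x)^{-1}$. Then $\|E\|=O(b|z|)$, and $\|J^{-1}EJ\|=O(b^2|z|/w)=O(c|z|)$. By (2),

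$$J_+=e^{(I-p)/D}(\mathrm{Id}+E)JR=e^{(I-p)/D}J\big(\mathrm{Id}+O(c(1+|z|^2))\big).$$

This gives the first two claims. Since $c\ell\le1/D$, all of these changes are $O(1/D)$. So is the change of $\beta/(Kw)=(BB^{\mathrm T})^{-1}Ba/(Kw^2)$, because $|a|=O(Kw^2)$. The claim on $s$ now follows from $r(x_+)/w=r(x)/w+IBz+O(c\ell)$ and $|r(x)|=O(w\sqrt\ell)$.

(c) Use (11), in which the scalar factor cancels. The factor $\mathrm{Id}+E$ changes $\log\|J^{-1}\|$ and $\log|\det J|$ by $O(b|z|)=o(c)|z|$. Expanding $R$ to first order in $c$ gives the stated terms in $cI$, with remainder $O(c^2\ell^2)=o(c)$.

It remains to find the effect of $E$ on $b$. By (5), for an accepted step,

$$bJ^{-1}(\mathrm{Id}+E)^{-1}e_1=n-(a\cdot z)\,bJ^{-1}(0,\kappa)+O\big(b|z|+b^3|z|^2/w\big).$$

The last term is $o(c)(1+|z|^2)$. By (9) and (10), the middle term has length at most $2|\kappa|we^{\alpha+U}|z|$, which is $O(c|z|)=o(1)$. Its effect on $\log b^2$ is at most $2+o(1)$ times that length. ∎

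Divide time into *blocks* of $D$ iterations. A block is *complete* if it ends by time $t^\dagger$. For a complete block, $\langle\cdot\rangle$ denotes the average over its iterations and $\Delta$ the increment across it. Let $\mathrm E_t$ be the expectation given the past at time $t$.

LEMMA 4. *Fix finitely many sequences of functions $g_t(z,\zeta)=O(\ell+|z|^2+\zeta^2)$, each determined by the past. With probability at least $1-1/K$, all samples before $t^\dagger$ are regular, $|s_t|^2\le5\ell$ for all $t\le t^\dagger$, and in every complete block*

$$\langle g_t\rangle=\langle\mathrm E_tg_t\rangle+o(1),\qquad\langle I_tg_t\rangle=\langle\mathrm E_t[g_t1_S]\rangle+o(1).\tag{12}$$

*Proof.* Regularity follows from a union bound.

By (7), the initial values of $\vartheta$, $U$, $|\alpha|$, and $|s|$ are bounded in terms of the ridge, and the initial state is admissible. For a regular sample, Lemma 3 gives $|s_+|^2=|s|^2+Iq+O(\ell/D)$ and $Iq\le M|\eta|+1$. As $|s|\to\infty$ we have $|B^{\mathrm T}s|\ge|s|/m\to\infty$, so $q$ tends to $+\infty$ and $-\infty$ with probability $1/2$ each. By domination, $\mathrm E\exp(q1_S)\to1/2$, uniformly for $\vartheta,U\le M$. Together with Lemma 3(a), this shows that at every admissible state

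$$\mathrm E\big[e^{|s_+|^2};\text{ sample regular}\big]\le\tfrac34e^{|s|^2}+O(1).$$

Iterate this as in [11]. The expectation of $e^{|s_t|^2}$, on the event that $t\le t^\dagger$ and all earlier samples are regular, is then $O(1)$. Hence $|s_t|^2$ exceeds $5\ell$ at some $t\le t^\dagger$ with probability $O(K^{-3})$.

For (12), set the summands to zero for irregular samples and from time $t^\dagger$ on. They are then $O(\ell)$, and before $t^\dagger$ their conditional expectations change by $o(1)$. By Azuma's inequality, a block average deviates from the average of the conditional expectations by $O(\sqrt{\ell^3/D})=o(1)$, except with probability $K^{-5}$. Replacing $I$ by $1_S$ costs $O(\ell)\,o(1/\ell)$. A union bound over the blocks completes the proof. ∎

The rest of the argument is deterministic. It takes place on the event of Lemma 4, applied to the functions that are averaged below. Three consequences will be used repeatedly.

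First, $\langle1+|z|^2\rangle\le C$. Second, within any block, complete or not, $U$, $\alpha$, and $\log v$ vary by $O(cD\ell)=o(1)$ up to time $t^\dagger$. Third, let $k_t=O(1)$ be weights with increments $O(1/D)$. Since $I_tq_t=|s_{t+1}|^2-|s_t|^2+O(\ell/D)$, summation by parts and (12) give

$$\langle k_tI_tq_t\rangle=o(1),\qquad\langle k_t\,\mathrm E_t[q1_S]\rangle=o(1).\tag{13}$$

### 4.3. Mutation Strength and the Effect of Selection

LEMMA 5. *There is a block that starts at a time $t_1<t^\dagger$ with $t_1=O(D\ell)$ such that $|\log\vartheta_t|\le C$ for $t_1\le t\le t^\dagger$. Up to time $t_1$, the variables $x$, $U$, and $\alpha$ change by $o(1)$, and $b=O(\sigma_0)$.*

*Proof.* Multiplying $J$ by $e^\varepsilon$ changes $\log\vartheta$ by an amount between $-\varepsilon$ and $-2\varepsilon$. By Lemma 3(b), $\log\vartheta$ therefore varies by at most $3$ within a block. Up to $o(1)$, its increment across a complete block lies between $p-\langle I\rangle$ and $2(p-\langle I\rangle)$.

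If $\vartheta$ is large at the start of the block, then Lemma 1 gives $\langle I\rangle\ge p+\gamma$. For small $\vartheta$, Lemma 1 and Markov's inequality give, for any $\varepsilon>0$,

$$\mathrm P(S)\le C\sqrt\varepsilon+\mathrm E[(\vartheta\eta-q)1_S]/\varepsilon.$$

By (13), it follows that $\langle I\rangle\le C\sqrt\varepsilon+\langle\vartheta\rangle/\varepsilon+o(1)$ for fixed $\varepsilon$. This is at most $p/2$ if first $\varepsilon$ and then $\vartheta$ are small enough.

Hence there is a constant $\Theta\ge3$, depending only on $N$ and $p$, such that $|\log\vartheta|$ falls by at least $\gamma$ across each complete block that starts with $|\log\vartheta|>\Theta$. Let $t_1$ be the first start of a block with $|\log\vartheta|\le\Theta$. From then on, $|\log\vartheta|\le\Theta+6$.

Initially $1/\vartheta=O(K)$, so $\min(t_1,t^\dagger)=O(D\ell)=o(1/c)$. Until that time, $U$ and $\alpha$ change by $o(1)$. Also $b=O(\sigma_0)$, because either $b$ shrinks across every block, or $\vartheta$ starts above $e^\Theta$ and there are only $O(1)$ blocks. So $x$ moves by $O(D\ell\sigma_0)=o(1)$, and $b^2/w=O(\sigma_0)=O(\delta c)$. For large $M$ the state thus remains admissible, and $f<u_1$. It follows that $t_1<t^\dagger$. ∎

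From time $t_1$ on, Lemma 2 applies. Moreover, $\nu^2=v\nu/\vartheta+2\sigma_\epsilon^2$, so

$$b+Kw^2\le C\nu\le C(v+\sigma_\epsilon).\tag{14}$$

LEMMA 6. *In every complete block from time $t_1$ on, with the state variables evaluated at its start,*

$$\Delta Q\le cD\big(-\gamma+Ce^{-U/2}\big),\tag{15}$$

$$\Delta\alpha\ge D\big(\gamma c-C|\kappa|we^{\alpha+U}\big),\tag{16}$$

$$\gamma Dv-o(D\sigma_\epsilon)\le\Delta f\le CDv+o(D\sigma_\epsilon).\tag{17}$$

*Proof.* The variable $V_t=s_t^{\mathrm T}(B_tB_t^{\mathrm T})^{-1}s_t$ is $O(\ell)$. By Lemma 3(b), its increment is $I(V(s+Bz)-V(s))+O(\ell/D)$. Averaging over the block and using Lemma 2(b) gives $\langle|s|\rangle\le C$, a bound that does not depend on $M$. In at least half of the iterations $|s|$ is at most twice this constant. Therefore $\langle\Lambda\rangle\ge\gamma$ and $\langle\mathrm E_t\phi(\omega)\rangle\ge\gamma$.

Now average Lemma 2(c), once for the matrices $W_t$ and once for $n_tn_t^{\mathrm T}$. In both cases the weights $k$ are bounded and have increments $O(1/D)$, so (13) removes the term containing $q$. By (9) and $Bn=0$,

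$$\Big\langle I\Big(z^{\mathrm T}Wz-\frac{|z|^2}N\Big)\Big\rangle\ge\gamma-Ce^{-U/2},\qquad\Big\langle I\Big((n\cdot z)^2-\frac{|z|^2}N\Big)\Big\rangle\ge\gamma.$$

Lemma 3(c) turns these bounds into (15) and (16).

For (17), sum Lemma 3(a) over the accepted steps and divide by $D\nu$. By (13), the terms containing $q$ contribute $o(1)$. By Lemma 1, $b\,\mathrm E[(n\cdot z)1_S]=(v/\vartheta)\mathrm E\phi(\omega)$. Therefore

$$\Delta f=D\big\langle(v/\vartheta)\,\mathrm E_t\phi(\omega)\big\rangle+o(D\nu),$$

and (14) completes the proof. ∎

### 4.4. Elongation and Progress Rate

*Proof of Theorem 2(b).* Here $\kappa=0$, so (15) and (16) give $\Delta\alpha\ge\gamma cD$ and $\Delta U\le cD(-\gamma+Ce^{-U/2})$. Hence $U$ never exceeds its initial value by more than $C$. For large $M$ the state remains admissible, and $t^\dagger=\min(T,\lceil K^2\rceil)$.

Unless $T$ occurs first, (9) shows that $v\ge K^2$ after at most $C\ell/c$ iterations. That time is less than $K^2/2$. At time $t_1$ we have $f\ge u_0-O(\ell)$, and by (17) the subsequent losses total $o(\ell/c)=o(K\ell)$. One further block would gain at least $\gamma K^2$, which carries $f$ past $u_1$. ∎

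From now on the ridge is bent. Introduce the reference speed and the normalised variables

$$\bar v=\Big(\frac{c^2}{K|\kappa(x)|^2}\Big)^{1/3},\qquad\alpha^*=\alpha-\log(K\bar v),\qquad Q^*=U+\frac{\alpha^*}N.$$

Then

$$|\kappa|\sqrt{K\bar v^3}=c,\qquad\bar v=O(\delta^{1/3}c),\qquad\sigma_\epsilon=o(\bar v).\tag{18}$$

A step changes $\log\bar v$ by $O(b|z|)=o(c)|z|$. Lemma 3(c), (15), and (16) therefore hold for $Q^*$ and $\alpha^*$ as well. The next lemma shows that the bend limits the elongation.

LEMMA 7. *For $t_1\le t\le t^\dagger$, $Q^*_t\le C$.*

*Proof.* Group the blocks from $t_1$ on into *epochs* of $\lceil1/(cD)\rceil$ blocks. Within an epoch, up to time $t^\dagger$, we have $\sum c(1+|z|^2)\le C$. This has three consequences:

- $Q^*$ varies by at most $C$.
- By (2), $A_{t'}=A_tP$ for any two times $t<t'$, where $P$ has condition number at most $C$.
- The search point moves by $\sum O(b|z|)=o(1)$, so $|\kappa|$ and $\bar v$ are constant up to factors $1+o(1)$.

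Since $K\bar v\to\infty$, we have $Q^*\le0$ at time $t_1$. It therefore suffices to show that $Q^*$ decreases across any complete epoch that starts at a value $Q_s$ above a suitable constant.

By (15), there is a constant $U_a$ such that $Q^*$ falls by at least $\gamma cD$ across each block that starts with $U>U_a$. Call the other blocks *aligned*. Each of them raises $Q^*$ by at most $CcD$. It remains to show that only a small fraction of the blocks are aligned.

Let $v_1=\bar v\exp(NQ_s)$, with $Q_s\ge0$. At the start of an aligned block, $m\le C$ and $|\alpha^*-NQ_s|\le C$. So (9) and (14) give $\gamma v_1\le v\le Cv_1$ and $Kw^2\le Cv_1$.

Let $t$ and $t'$ be the starts of the first and the last aligned block, and let $g=F'(x_t)\tau(x_{t'})$. Then

$$J_t^{-1}g=PJ_{t'}^{-1}e_1,\qquad J_t^{-1}=PJ_{t'}^{-1}(\mathrm{Id}+o(1)).$$

The last $N-1$ components of $g$ form the vector $w_tB_tJ_t^{-1}g$. Its length is at most

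$$m_t\frac{|J_t^{-1}g|}{\|J_t^{-1}\|}\le C\,\frac{|J_{t'}^{-1}e_1|}{\|J_{t'}^{-1}\|}\le\frac C{\sqrt{Kv_1}},$$

where (9) has been used. At both times, $|r|=O(w\sqrt\ell)=O(b\sqrt\ell)/\sqrt{Kv_1}=o(1)/\sqrt{Kv_1}$. Also $|x_{t'}-x_t|^2=o(|F(x_{t'})-F(x_t)|)$. Comparison with (5), followed by (18), gives

$$|h(x_{t'})-h(x_t)|\le\frac C{|\kappa|\sqrt{Kv_1}}\le C\,\frac{v_1}c\,e^{-3NQ_s/2}.$$

As $K|r(x_t)|^2=O(v_1\ell)=o(v_1/c)$, the same upper bound holds for $f(x_{t'})-f(x_t)$, up to a term $o(v_1/c)$.

On the other hand, by (17) each aligned block gains at least $\gamma Dv_1$, and the other blocks together lose at most $o(v_1/c)$. The fraction of aligned blocks is thus at most $Ce^{-3NQ_s/2}+o(1)$. This is as small as required once $Q_s$ exceeds a constant that depends only on $N$ and $p$. ∎

*Proof of Theorem 2(a).* All statements refer to times $t_1\le t\le t^\dagger$.

*The mismatch stays bounded.* Lemma 7 and $U\ge0$ give $\alpha^*\le C$. By (9), (14), and (18),

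$$v+b+Kw^2\le C\bar v,\qquad\frac{b^2}w=Kvw\le\frac{Cc}{|\kappa|},\qquad|\kappa|we^{\alpha+U}\le Cc\,e^{\alpha^*+U}.\tag{19}$$

Moreover, $\alpha^*+U=NQ^*-(N-1)U\le C-U$. Since $U=Q^*-\alpha^*/N$, inequalities (15) and (16) become

$$\Delta\alpha^*\ge cD\big(\gamma-Ce^{\alpha^*+U}\big),\qquad\Delta U\le cD\big(-\gamma+Ce^{-U/2}\big).\tag{20}$$

Thus $U$ never exceeds its initial value by more than $C$. After $O(1/c)$ iterations, $U\le C$ holds and continues to hold.

*The elongation settles.* By then, $\alpha^*$ has changed by $O(1)$ from its initial value $-\frac23\log(cK)+O(1)$. By (20), it increases by at least $\gamma cD$ per block as long as it is below $-C$. So from a time $t_2=O(c^{-1}\log(cK))$ on, $|\alpha^*|\le C$. By (9), $v$ is then of the order of $\bar v$, and (17) gives

$$\gamma D\bar v\le\Delta f\le CD\bar v\tag{21}$$

in every complete block.

*The state remains admissible.* By (19), $h-f=K|r|^2=O(\bar v\ell)=o(1)$. Between $t_1$ and $t_2$, the search point moves by $O(\bar vt_2)=O((cK)^{-1/3}\log(cK))=o(1)$. Afterwards $f$ increases across each complete block and varies by $o(1)$ within any block. Hence $u_0-o(1)\le h\le u_1+o(1)$ and $|r|=o(1)$, so the search point stays within $o(1)$ of the crest.

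The condition on $s$ holds by Lemma 4, and $b\le\delta^{1/4}c$ holds by (18) and (19). The bounds obtained for $\vartheta$, $U$, and $b^2/(cw)$ do not depend on $M$. If $M$ is chosen larger than all of them, then the state at time $t^\dagger$ is admissible. Therefore $t^\dagger=\min(T,\lceil K^2\rceil)$.

*Counting the blocks.* Extend the crest slightly beyond its ends, and let $\Psi(u)=\int_{u_0}^u|\kappa(\Gamma(u'))|^{2/3}\,\mathrm du'$. Since $x_t$ is within $o(1)$ of $\Gamma(f(x_t))$, inequality (21) shows that each complete block after $t_2$ increases $\Psi(f(x_t))$ by between $\gamma D(c^2/K)^{1/3}$ and $CD(c^2/K)^{1/3}$. This quantity is $o(1)$ up to time $t_2$, less than $\mathcal L$ before time $T$, and $\mathcal L+o(1)$ at time $T$.

Finally, $t_2+D=o((K/c^2)^{1/3})$ and $(K/c^2)^{1/3}\le K$. Hence $t^\dagger=T$, and both bounds follow. ∎

The proof also describes the covariance matrix. From time $t_2$ on, the condition number of $\mathbf C$ is of the order of $e^{\alpha+U}$, and hence of order $(cK)^{2/3}$, with constants that depend on the ridge.

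## 5. Conclusions and Outlook

This paper has analysed a slowly adapting (1+1)-CMA-ES without a search path on parabolic ridges in fixed dimension, from a start near the crest. Selection stretches the mutation distribution along the crest, even while noise hides the slope. On a straight ridge this leads to a traversal time of $O(c^{-1}\log K)$. On a bent ridge the stretching stops when the tangent turns as fast as the covariance matrix can follow, and the time is of order $\mathcal L(K/c^2)^{1/3}$. For reaching a fixed target value on the noise-free Rosenbrock function, polylogarithmically small rates make this optimal among elitist strategies up to a polylogarithmic factor. For $N\ge3$ it improves the exponent of isotropic elitist strategies from $1$ to $1/3$.

Several questions remain open. First, the adaptation rates in (7) decrease with $K$. With fixed rates, rare fluctuations can take the strategy far from the crest with a poorly adapted matrix, and no bound on the recovery time has been proved here. Second, the dependence of the constants on $N$ has not been determined, and neither the approach to the crest from a distance nor the final convergence to an optimum is covered. Third, search paths and strategies with comma selection remain to be studied. Theorem 1 does not apply to comma selection. Finally, stronger noise on bent ridges, and noise that grows with the distance from the crest as in [2], may lead to different exponents.

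## References

1. Y. Akimoto, A. Auger, T. Glasmachers, and D. Morinaga. Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM Journal on Optimization*, 32(2):1402–1429, 2022.
2. D. V. Arnold and H.-G. Beyer. Evolution strategies with cumulative step length adaptation on the noisy parabolic ridge. Technical Report CS-2006-02, Dalhousie University, 2006.
3. D. V. Arnold and A. MacLeod. Step length adaptation on ridge functions. Technical Report CS-2006-08, Dalhousie University, 2006.
4. A. Auger, N. Hansen, J. M. Perez Zerpa, R. Ros, and M. Schoenauer. Experimental comparisons of derivative free optimization algorithms. In *8th International Symposium on Experimental Algorithms*, 2009. arXiv:1005.5631.
5. S. Brooks. Higher-order corrections to optimisers based on Newton's method. arXiv:2307.03820, 2023.
6. R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26(3):727–739, 1989.
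7. A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society*, 12(4):981–1015, 1999.
8. A. Gissler. *Linear Convergence of Evolution Strategies with Covariance Matrix Adaptation*. PhD thesis, Institut Polytechnique de Paris, 2024.
9. A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.
10. T. Glasmachers and O. Krause. Convergence analysis of the Hessian estimation evolution strategy. arXiv:2009.02732, 2020.
11. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.
12. N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 9(2):159–195, 2001.
13. C. Igel, T. Suttorp, and N. Hansen. A computational efficient covariance matrix update and a (1+1)-CMA for evolution strategies. In *Genetic and Evolutionary Computation Conference*, pages 453–460. ACM, 2006.
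14. F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 28(3), 2013.
15. S. Kern, S. D. Müller, N. Hansen, D. Büche, J. Ocenasek, and P. Koumoutsakos. Learning probability distributions in continuous evolutionary algorithms – a comparative review. *Natural Computing*, 3(1):77–112, 2004.
16. R. Kimura and Y. Akimoto. Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523, 2026.
17. A. I. Oyman and H.-G. Beyer. Analysis of the $(\mu/\mu,\lambda)$-ES on the parabolic ridge. *Evolutionary Computation*, 8(3):267–289, 2000.
18. D. Whitley, M. Lunacek, and J. Knight. Ruffled by ridges: How evolutionary algorithms can fail. In *Genetic and Evolutionary Computation Conference*, pages 294–306. Springer, 2004.
19. On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization. arXiv:2612.24510, 2026.
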